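# The critical exponent for generic optimality conditions in multiobjective optimization with γ-paraconvex data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective problems in $n$ variables whose data are γ-paraconvex multifunctions, $1<\gamma\le2$, the objective having nonempty values and the ordering cones having nonempty interior. The Kuhn–Tucker rule holds at all weak local Pareto minimal points, for every such problem and almost every affine perturbation of its constraint, if and only if $\gamma\ge 2n/(n+1)$. The same inequality decides whether the first order sufficient condition is generically necessary for sharp minimality.

*Mathematics Subject Classification*: Primary 90C29; Secondary 49J53, 90C31, 58C25.

*Key words and phrases*: γ-paraconvex multifunction, contingent derivative, Pareto minimal point, constraint qualification, Sard theorem.

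## 1. Introduction

Amahroq and Taa [1] have given sufficient conditions of Pareto optimality, in terms of contingent derivatives, for data which are γ-paraconvex in the sense of Rolewicz [16]. First order conditions become necessary under a constraint qualification, and one wants to know whether they are necessary for a typical problem. Spingarn and Rockafellar [17] obtain a qualification for almost every right-hand side when the constraints are of class $C^n$ on $\mathbb R^n$. They use Sard's theorem, which fails for $C^{n-1}$ functions (Whitney [18]). Clarke [7] obtains multipliers for almost every right-hand side with Lipschitz data, but for a single objective. Later results rest on a stratifiable or semialgebraic structure (Ioffe [12], Drusvyatskiy, Ioffe and Lewis [9], Bolte, Hochart and Pauwels [4]) or on selections from highly smooth families (Barbet, Dambrine, Daniilidis and Rifford [2]). None of them covers general γ-paraconvex multiobjective problems.

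In this paper we settle the question for affine perturbations of the constraint. We assume that there are $n$ variables, that $1<\gamma\le2$, that the objective has nonempty values and that the ordering cones have nonempty interior. The image spaces are arbitrary Banach spaces, and no compactness is required. The answer depends on the number
$$d:=2n-(n+1)\gamma .$$
Our main result (Theorem 4.1) says that the Kuhn–Tucker rule is generically valid at all weak local Pareto minimal points exactly when $d\le0$. This is also exactly when a uniform version of the condition of [1] generically characterizes sharp minimality. For $d>0$ there is a problem for which both statements fail after every small $C^{1,\gamma-1}$ perturbation of the constraint.

For $d<0$ we obtain more: a generic constraint qualification at all feasible points (Theorem 4.2), and a Sard theorem for almost every linear perturbation of a γ-paraconvex multifunction into $\mathbb R^m$ (Theorem 5.1). The strict inequality $d<0$ is also exactly the condition under which all superlinear scalar γ-paraconvex constraints give feasible sets with locally integrable Betti numbers (Theorem 5.2).

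For $\gamma=2$ the generic absence of tangency is essentially known, from Federer's work on sets of positive reach [10]; see Pavlica and Zajíček [15] for delta-convex functions. For smooth data our basic count is the one behind Bulinskaya's lemma [6], and we adapt it to paraconvex data by Minty's change of variables [14]. The count does not suffice when $d=0$. There we use minimality itself, together with a density argument in the spirit of Bates [3]. The counterexample borrows the covering mechanism of the blenders of Bonatti and Díaz [5].

## 2. Preliminaries

Throughout, $X=\mathbb R^n$ is Euclidean, $1<\gamma\le2$, and $Y,Z$ are nonzero Banach spaces. Closed unit balls are denoted by $B$ and Lebesgue measure by $|\cdot|$. The letter $C$ stands for positive constants which may change from line to line.

A multifunction $F$ from $X$ into $Y$ is *γ-paraconvex* with constant $c\ge1$ if, for all $x,x'\in X$ and $\alpha\in\,]0,1[$,
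$$\alpha F(x)+(1-\alpha)F(x')\subset F(\alpha x+(1-\alpha)x')+c\min(\alpha,1-\alpha)\|x-x'\|^\gamma B. \tag{2.1}$$
By [16], omitting the factor $\min(\alpha,1-\alpha)$ gives the same class. A real function $g$ is called γ-paraconvex if $x\mapsto g(x)+\mathbb R_+$ is. If $g\in C^{1,\gamma-1}$, that is, if $\nabla g$ is $(\gamma-1)$-Hölder, then $x\mapsto\{g(x)\}$ satisfies (2.1).

The *contingent cone* $K(S;a)$ consists of the limits of the sequences $(a_j-a)/t_j$ with $a_j\in S$ and $t_j\downarrow0$. The *contingent derivative* $DF(\bar x,\bar y)$ has graph $K(\operatorname{gr}(F);(\bar x,\bar y))$. We write $DF$ when the point is clear.

Part (i) of the next lemma is [1, Proposition 2.1] with a larger constant and no compactness assumption. The other parts are routine.

**Lemma 2.1.** *Let $F$ satisfy (2.1), let $\bar y\in F(\bar x)$ and put $c_1=c/(1-2^{1-\gamma})$. Then:*

(i) *$F(x)-\bar y\subset DF(x-\bar x)+c_1\|x-\bar x\|^\gamma B$ for all $x$.*

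(ii) *If $u\in DF(v)$, there are $(v_t,u_t)\to(v,u)$ as $t\downarrow0$ with $\bar y+tu_t\in F(\bar x+tv_t)$. The graph of $DF$ is a convex cone.*

(iii) *If $\operatorname{dom}(F)=X$, $u\in DF(v)$ and $\varepsilon>0$, there is $\theta>0$ such that $F(\bar x+tv')$ meets $\bar y+tu+t\varepsilon B$ whenever $0<t\le\theta$ and $\|v'-v\|\le\theta$.*

*Proof.* (i) Let $y_0\in F(x)$ and $v=x-\bar x$. Choose inductively $y_{j+1}\in F(\bar x+2^{-j-1}v)$ within $\frac c2 2^{-j\gamma}\|v\|^\gamma$ of $(y_j+\bar y)/2$. The vectors $u_j=2^j(y_j-\bar y)$ satisfy $\|u_{j+1}-u_j\|\le c2^{j(1-\gamma)}\|v\|^\gamma$. Their limit belongs to $DF(v)$ and is within $c_1\|v\|^\gamma$ of $u_0$.

(ii) Let $\bar y+t_ju_j\in F(\bar x+t_jv_j)$ with $t_j\downarrow 0$ and $(v_j,u_j)\to(v,u)$. For $0<t<t_j$, (2.1) gives
$$\bar y+tu_j\in F(\bar x+tv_j)+c\,t\,t_j^{\gamma-1}\|v_j\|^\gamma B.$$
Hence $(\bar x,\bar y)+t(v,u)$ is at distance $o(t)$ from $\operatorname{gr}(F)$. The midpoint of two curves so obtained is within $O(t^\gamma)$ of the graph, which gives convexity.

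(iii) Using (2.1) on faces of increasing dimension, we see that $\operatorname{dist}(\bar y,F(\cdot))$ is bounded on every cube. Put $x=\bar x+tv_t$, $x'=\bar x+tv'$ and $\alpha=\|x'-x\|$. For small $t$ we have $x'=\alpha x''+(1-\alpha)x$ with $\|x''-x\|=1$ and $\alpha<1$. So (2.1) yields
$$\operatorname{dist}(\bar y+tu_t,F(x'))\le C\alpha=Ct\|v'-v_t\|,$$
and (iii) follows. ∎

Let $Y^+\subset Y$ and $Z^+\subset Z$ be pointed closed convex cones with nonempty interior. Let $F$ and $G$ be γ-paraconvex multifunctions from $X$ into $Y$ and $Z$, with $\operatorname{dom}(F)=X$. By Lemma 2.1(i), $DF$ then has domain $X$. Consider the problem
$$(P)\qquad\text{Minimize }F(x)\text{ subject to }G(x)\cap(-Z^+)\neq\emptyset .$$

Let $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-Z^+)$. The pair $(\bar x,\bar y)$ is a *weak local Pareto minimal point* if $F(x)$ misses $\bar y-\operatorname{Int}(Y^+)$ for all feasible $x$ near $\bar x$. It is *sharp* if, for some $\alpha_0>0$,
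$$\operatorname{dist}(y-\bar y,-Y^+)\ge\alpha_0\|x-\bar x\|\quad\text{for all feasible $x$ near $\bar x$ and all }y\in F(x).$$
A sharp pair is a local Pareto minimal point as soon as $\bar y$ is Pareto minimal in $F(\bar x)$.

We study two conditions at $(\bar x,\bar y,\bar z)$. In both, $(v,u,w)$ ranges over all triples with $u\in DF(\bar x,\bar y)(v)$ and $w\in DG(\bar x,\bar z)(v)$.

**(KT)** There are positive functionals $y^*\in Y^*\setminus\{0\}$ and $z^*\in Z^*$ such that $\langle z^*,\bar z\rangle=0$ and $\langle y^*,u\rangle+\langle z^*,w\rangle\ge0$.

**(S)** There is $\alpha>0$ such that $\operatorname{dist}(u,-Y^+)+\operatorname{dist}(w,-K(Z^+;-\bar z))\ge\alpha\|v\|$.

Condition (S) is the uniform version of hypothesis (ii) of [1, Theorem 3.1], which asks that the left side be nonzero for $v\ne0$.

Fix $e\in\operatorname{Int}(Z^+)$, scaled so that $e+B\subset Z^+$. The functional $\pi(z)=\inf\{t:te-z\in Z^+\}$ of [11] is sublinear and 1-Lipschitz, and
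$$\pi(z+te)=\pi(z)+t,\qquad\{\pi\le0\}=-Z^+,\qquad\{\pi<0\}=-\operatorname{Int}(Z^+).$$

**Definition 2.1.** Let $\delta\ge0$. A feasible point $\bar x$ is *δ-degenerate* if there is $\bar z\in G(\bar x)\cap(-Z^+)$ such that $\pi(\bar z+w)\ge-\delta\|v\|$ whenever $w\in DG(\bar x,\bar z)(v)$. For $\delta=0$ we say *degenerate*. This is the failure of Slater's condition for the linearized constraint.

**Proposition 2.1.** (i) *Condition* (S) *implies that $(\bar x,\bar y)$ is sharp.*

(ii) *Suppose that $(\bar x,\bar y)$ is a weak local Pareto minimal point and* (KT) *fails, or that it is sharp and* (S) *fails. Then $\bar x$ is degenerate, and there is a nonempty open cone $W$ such that no point of $\bar x+W$ close to $\bar x$ is feasible.*

*Proof.* Write $K=K(Z^+;-\bar z)$. This is the closure of $Z^++\mathbb R_+\bar z$.

(i) If $y\in F(x)$ and $z\in G(x)\cap(-Z^+)$, then $z-\bar z\in-K$. Lemma 2.1(i) and (S) give
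$$\operatorname{dist}(y-\bar y,-Y^+)\ge\alpha\|x-\bar x\|-C\|x-\bar x\|^\gamma .$$

(ii) We first note the following fact.

$(*)$ If $u\in DF(v)$, $w\in DG(v)$ and $\pi(s\bar z+w)<0$ for some $s\ge0$, then there are feasible points $x_t=\bar x+tv+o(t)$ and values $\bar y+tu+o(t)\in F(x_t)$.

Indeed, take $(v_t,w_t)$ from Lemma 2.1(ii). For small $t$ we have $\bar z+tw_t=(1-ts)\bar z+t(s\bar z+w_t)\in-Z^+$, and Lemma 2.1(iii) provides the values of $F$.

*First case: the point is weakly minimal and* (KT) *fails.* By $(*)$, the convex set of all pairs $(u,\bar z+w)$ misses $-\operatorname{Int}(Y^+\times Z^+)$. Separation gives positive functionals $(y^*,z^*)\neq0$ with $\langle y^*,u\rangle+\langle z^*,\bar z+w\rangle\ge0$. Taking $u=0$ and $w=0$ we get $\langle z^*,\bar z\rangle=0$. Since (KT) fails, $y^*=0$. Hence $\bar z+w$ never lies in $-\operatorname{Int}(Z^+)$, and $\bar x$ is degenerate.

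Moreover, some $DF(v)$ meets $-\operatorname{Int}(Y^+)$, for otherwise separation would give (KT) with $z^*=0$. By Lemma 2.1(iii) and minimality, the points $\bar x+tv'$ with $0<t\le\theta$ and $\|v'-v\|\le\theta$ are infeasible for small $\theta$. This forces $\|v\|>\theta$ and gives $W$.

*Second case: the point is sharp and* (S) *fails.* Suppose that $\pi(\bar z+w_0)=-\kappa<0$ for some $w_0\in DG(v_0)$, and pick $u_0\in DF(v_0)$. Given a triple $(v,u,w)$ and $\tau>\operatorname{dist}(w,-K)/\kappa$, there is $s\ge0$ with $\pi(s\bar z+w)<\tau\kappa$. Then $\pi((s+\tau)\bar z+w+\tau w_0)<0$, so $(*)$ and sharpness give
$$\operatorname{dist}(u+\tau u_0,-Y^+)\ge\alpha_0\|v+\tau v_0\|.$$
Thus $\alpha_0\|v\|\le\operatorname{dist}(u,-Y^+)+\tau(\|u_0\|+\alpha_0\|v_0\|)$, which implies (S). This contradiction shows that $\bar x$ is degenerate.

The failure of (S) also gives a unit vector $v$ and $u\in DF(v)$ with $\operatorname{dist}(u,-Y^+)<\alpha_0/4$. Apply Lemma 2.1(iii) with $\varepsilon=\alpha_0/4$ and a small $\theta\le1/2$. By sharpness the points $\bar x+tv'$ are again infeasible. ∎

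## 3. Touching affine functions

Let $\mathcal A\cong\mathbb R^{n+1}$ be the space of affine functions $\ell(x)=\langle p,x\rangle+b$. We call $p$ the slope of $\ell$. For a compact set $J\subset X\times\mathcal A$, let $E(J)$, $L(J)$ and $P(J)$ be the compact sets of points, functions and slopes occurring in $J$. For $S\subset X$ put $J_S=J\cap(S\times\mathcal A)$. An *$r$-cube* is a closed cube of the standard grid of side $r$.

We shall consider sets $J$ such that, for all $(x,\ell),(x',\ell')\in J$,
$$\ell(x')\le\ell'(x')+c\|x'-x\|^\gamma. \tag{3.1}$$

**Lemma 3.1.** *Let $0<r\le s$, and let the compact set $J$ satisfy (3.1) with $cr^\gamma$ added on the right. Suppose that $E(J)$ lies in a cube of side $s$ and that $P(J)\subset RB$. Then, summing over all $r$-cubes,*
$$\sum_Q|L(J_Q)|\le C(n,c)\,r^\gamma\,(R+sr^{\gamma-2})^n .$$

*Proof.* Adding the hypothesis to the same inequality with the two pairs exchanged, we get
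$$\langle p-p',x'-x\rangle\le2c\|x'-x\|^\gamma+2cr^\gamma. \tag{3.2}$$
Let $a_Q$ be the centre of $Q$ and put $\lambda=4cr^{\gamma-2}$. Suppose that $P(J_Q)+\lambda a_Q$ meets $P(J_{Q'})+\lambda a_{Q'}$, and write $\|a_{Q'}-a_Q\|=\sigma r$. Then (3.2) holds with $p-p'=\lambda(a_{Q'}-a_Q)$ and some $x\in Q$, $x'\in Q'$. Hence
$$4\sigma(\sigma-\sqrt n)\le2(\sigma+\sqrt n)^2+2,$$
so that $\sigma\le5\sqrt n$. The sets $P(J_Q)+\lambda a_Q$ therefore overlap at most $C(n)$ times. They lie in a cube of side $2R+2\lambda s$, and so
$$\sum_Q|P(J_Q)|\le C(R+sr^{\gamma-2})^n.$$
Two elements of $L(J_Q)$ with the same slope differ by a constant of size at most $c(n+1)r^\gamma$. Thus
$$|L(J_Q)|\le Cr^\gamma|P(J_Q)|, \tag{3.3}$$
and the lemma follows. ∎

**Lemma 3.2.** *Let the nonempty compact set $J$ satisfy (3.1). There is $C$ such that for $0<s\le1$ and $\mu=cs^{\gamma-2}$:*

(i) *there is a convex $C\mu$-Lipschitz function $\phi$ on $X$ with $0\le\phi(x)-\mu\|x\|^2-\ell(x)\le cs^\gamma$ for all $(x,\ell)\in J$;*

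(ii) *$\sum_S\operatorname{diam}P(J_S)\le C s^{\gamma-1-n}$, the sum being over the $s$-cubes meeting $E(J)$.*

*Proof.* (i) To $(x,\ell)\in J$ associate the affine function $\hat\ell(y)=\ell(y)+\mu\|y\|^2-\mu\|y-x\|^2$, whose slope is $p+2\mu x$. Let $\phi$ be the maximum of these functions. Since $ct^\gamma\le\mu t^2+cs^\gamma$ for $t\ge0$, (3.1) gives
$$\phi\ge\hat\ell\quad\text{and}\quad\phi(x)\le\hat\ell(x)+cs^\gamma. \tag{3.4}$$

(ii) Let $a$ be the centre of $S$, let $q\in\partial\phi(a)$, and put
$$\omega(a)=\sum_{i=1}^n\bigl[\phi(a+2nse_i)+\phi(a-2nse_i)-2\phi(a)\bigr],$$
where $(e_i)$ is the standard basis. The convex function $\phi-\phi(a)-\langle q,\cdot-a\rangle$ lies between $0$ and $\omega(a)$ on the convex hull of the points $a\pm2nse_i$. This hull contains $S+sB$. By (3.4), for $(x,\ell)\in J_S$ we get
$$s\|p+2\mu x-q\|\le\omega(a)+cs^\gamma.$$
Hence $\operatorname{diam}P(J_S)\le2\omega(a)/s+Cs^{\gamma-1}$.

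Now sum $\omega(a)$ over the centres lying in a fixed large cube. Along each of the $O(s^{1-n})$ rows in direction $e_i$, the $i$th second differences telescope to $O(s\mu)$. Thus $\sum_a\omega(a)\le Cs^{\gamma-n}$, which proves (ii). ∎

When $d=0$, the bound of Lemma 3.1 does not tend to zero with $r$. The next result handles this case.

**Proposition 3.1.** *Let $d=0$ and let $W$ be a nonempty open cone in $X$. Suppose that the compact set $J$ satisfies (3.1) and*
$$\ell(x')\le\ell'(x')\quad\text{whenever }(x,\ell),(x',\ell')\in J\text{ and }x'-x\in W. \tag{3.5}$$
*Then $|L(J)|=0$.*

*Proof.* Here $n\ge2$, $\gamma<2$ and $\gamma=n(2-\gamma)$. After a rotation we may assume that $e_n\in W$.

*Step 1: the conclusion holds if $E(J)$ is a cube.* We claim that then
$$\langle p-p',x'-x\rangle\le0\quad\text{if }x'-x\in W\cup(-W). \tag{3.6}$$
By symmetry let $x'-x\in W$. Subtracting $\ell'$ from all the functions, assume that $\ell'=0$. Put $x_i=x+\frac iN(x'-x)$ and choose $(x_i,\ell_i)\in J$, with $\ell_0=\ell$ and $\ell_N=0$. Let $g_i=\ell_i(x_i)$ and $\varepsilon_N=c\|x'-x\|^\gamma N^{-\gamma}$.

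By (3.1), $g_{N-1}\ge-\varepsilon_N$. For $0<i<N$ we have $\ell_i(x_{i-1})\le g_{i-1}+\varepsilon_N$ by (3.1), and $\ell_i(x_N)\le0$ by (3.5). Since $\ell_i$ is affine,
$$\frac{g_i}{N-i}\le\frac{g_{i-1}+\varepsilon_N}{N-i+1}.$$
Hence $g_0\ge-N\varepsilon_N(1+\log N)$, and letting $N\to\infty$ we get $\ell(x)\ge0$. Since $\ell(x')\le0$ by (3.5), the claim follows.

We now repeat the proof of Lemma 3.1, replacing $\lambda$ by the matrix
$$\Lambda=\operatorname{diag}(r^{\gamma-2},\dots,r^{\gamma-2},1),\qquad r\le1.$$
Suppose that $p-p'=\Lambda\Delta$, where $\Delta=a_{Q'}-a_Q$, $(x,\ell)\in J_Q$ and $(x',\ell')\in J_{Q'}$. Then
$$\langle p-p',x'-x\rangle\ge\sum_i\Lambda_{ii}|\Delta_i|(|\Delta_i|-r),$$
and every term on the right is nonnegative because $\Delta\in r\mathbb Z^n$.

If $x'-x\in W\cup(-W)$, then (3.6) gives $|\Delta_i|\le r$ for all $i$. Otherwise put $kr=\max_{i<n}|\Delta_i|$. Since $W$ is open and contains $e_n$, we have $\|x'-x\|\le C(k+1)r$. By (3.2), $k(k-1)\le C(k+1)^\gamma$, so $k$ is bounded.

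In both cases $\|\Delta\|\le Cr$. The sets $P(J_Q)+\Lambda a_Q$ thus have bounded overlap, and they lie in a box of volume $Cr^{(n-1)(\gamma-2)}$. By (3.3), $|L(J)|\le Cr^{2-\gamma}$. It remains to let $r\to0$.

*Step 2: for all $A,\varepsilon>0$ there is $\delta\in\,]0,1[$ with the following property. Let $J'$ be compact and satisfy (3.1) and (3.5). If $E(J')$ is a $\delta s$-dense subset of a cube $a+[0,s]^n$ and $\operatorname{diam}P(J')\le As^{\gamma-1}$, then $|L(J')|\le\varepsilon s^n$.*

Fix $\ell_0\in L(J')$ and replace each $(x,\ell)$ by
$$\bigl((x-a)/s,\ s^{-\gamma}(\ell-\ell_0)(a+s\,\cdot)\bigr).$$
This preserves (3.1) and (3.5), and multiplies measure in $\mathcal A$ by $s^{-\gamma-n(\gamma-1)}=s^{-n}$. So we may assume that the cube is $[0,1]^n$ and that $0\in L(J')$. By (3.1) and the bound on the slopes, all such $J'$ lie in one compact set.

If the assertion were false, counterexamples $J'_k$ with $\delta\to0$ would have a Hausdorff limit $J'_\infty$. This limit satisfies (3.1), and it satisfies (3.5) because $W$ is open. Also $E(J'_\infty)=[0,1]^n$. By Step 1 the compact set $L(J'_\infty)$ is null. Hence $|L(J'_k)|\to0$, a contradiction.

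*Step 3: the general case.* Apply Lemma 3.1 to $J_S$, where $S$ is an $s$-cube, and let $r\to0$. We get
$$|L(J_S)|\le C|S|. \tag{3.7}$$
Fix $A$ and $\varepsilon$, and take $\delta$ from Step 2. As $s\to0$, the total volume of the $s$-cubes meeting the compact set $E(J)$ tends to $|E(J)|$. We divide these cubes into three classes.

If $E(J)\cap S$ is not $\delta s$-dense in $S$, then a fixed proportion of $S$ lies outside $E(J)$. These cubes have total volume $o(1)$. The cubes with $\operatorname{diam}P(J_S)>As^{\gamma-1}$ have total volume at most $C/A$, by Lemma 3.2(ii). We use (3.7) on these two classes and Step 2 on the remaining cubes. Letting $s\to0$ gives
$$|L(J)|\le C/A+\varepsilon|E(J)|,$$
with $C$ independent of $A$ and $\varepsilon$. Hence $|L(J)|=0$. ∎

We now show that the situation is entirely different for $d>0$. Put
$$I=[-1,1]^n,\qquad W_0=\{x:\max_{i<n}|x_i|\le x_n\}.$$

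**Proposition 3.2.** *Let $0<d'<d$. There are $g\in C^{1,\gamma-1}(X)$ and a neighborhood $\mathcal H$ of $0$ in $C^{1,\gamma-1}(I)$ with the following property. For every $h\in\mathcal H$, the points $\bar x\in\operatorname{Int}(I)$ such that*
$$g(\bar x)=h(\bar x),\quad\nabla g(\bar x)=\nabla h(\bar x),\quad g>h\ \text{ on }\ I\cap(\bar x-W_0)\setminus\{\bar x\} \tag{3.8}$$
*form a set of Hausdorff dimension greater than $d'$.*

*Proof.* Here $n\ge2$ and $\gamma<2$. Let $M$ be a large integer, and put $\rho=1/(16M)$ and $\eta=\rho^\gamma/(8\sqrt n)$. Let
$$\Gamma=\{8\rho k:k\in\mathbb Z^n,\ \max_i|k_i|\le M,\ k_1\equiv2k_n\ (\mathrm{mod}\ 4)\}.$$
We call $k_n$ the *layer* of the point $a=8\rho k$. Put $I_a=a+\rho I$ and $I'_a=a+2\rho I$. The cubes $I'_a$ are disjoint and lie in $\operatorname{Int}(I)$.

For each layer $j$, take a $\rho^\gamma/2$-net in $\{t\in[-1,1]:|t+j/M|\le1/(2M)\}$ and an $\eta\rho^{\gamma-1}/2$-net in $\eta B$. They can be chosen to give at most $CM^{(n+1)(\gamma-1)}$ pairs $(t,p)$, whereas the layer has at least $M^{n-1}/C$ points. So we can attach a pair $(t_a,p_a)$ to each point $a$ of the layer in such a way that every pair is used at least $N\ge M^d/C$ times. These constants do not depend on $M$. Fix $M$ so large that $\log N/\log(1/\rho)>d'$.

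Suppose that $x\in I_a$, $x'\in I'_{a'}$, $a\ne a'$ and $x-x'\in W_0$. Then $k_n-k'_n\ge\max_{i<n}|k_i-k'_i|$, and the congruence forces $k_n-k_n'\ge2$. Therefore
$$t_{a'}\ge t_a+1/M=t_a+16\rho. \tag{3.9}$$

Put $\ell_a(x)=t_a+\langle p_a,x-a\rangle$. Choose smooth functions $0\le\chi_a\le1$, supported in $I'_a$ and equal to $1$ on $I_a$. Define
$$\psi_0=\sum_a\chi_a(\ell_a+3\rho^\gamma-3),\qquad\psi_{k+1}(x)=\rho^\gamma\sum_a\psi_k\Bigl(\frac{x-a}\rho\Bigr),\qquad g=3+\sum_{k\ge0}\psi_k.$$
We have $\|\nabla\psi_k\|\le C\rho^{k(\gamma-1)}$ and $\|\nabla^2\psi_k\|\le C\rho^{k(\gamma-2)}$. Splitting the series where $\rho^k$ is comparable to $\|x-x'\|$ shows that $g\in C^{1,\gamma-1}(X)$. Since $-4\le\psi_0\le0$, we have $-2\le g\le3$. Furthermore, $g=3$ outside the cubes $I_a'$, $g\ge\ell_a+3\rho^\gamma$ on $I'_a\setminus I_a$, and
$$g(a+\rho y)=\ell_a(a+\rho y)+\rho^\gamma g(y)\quad\text{for }y\in I. \tag{3.10}$$

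Let $\mathcal H$ consist of the functions $h$ on $I$ with $|h(0)|\le1$, $\|\nabla h(0)\|\le\eta$ and
$$\|\nabla h(x)-\nabla h(x')\|\le\frac{\eta\rho^{\gamma-1}}{2\sqrt n}\|x-x'\|^{\gamma-1}.$$
Each $h\in\mathcal H$ and each $\ell_a$ oscillates by at most $\rho^\gamma/2$ on $I$. Call $a$ *admissible* for $h$ if
$$|t_a-h(0)|\le\rho^\gamma/2\quad\text{and}\quad\|p_a-\nabla h(0)\|\le\eta\rho^{\gamma-1}/2.$$
There are at least $N$ admissible points. For each of them, the function $h_a(y)=\rho^{-\gamma}(h-\ell_a)(a+\rho y)$ belongs to $\mathcal H$, and by (3.10)
$$(g-h)(a+\rho y)=\rho^\gamma(g-h_a)(y)\quad\text{for }y\in I. \tag{3.11}$$

If $a$ is admissible and $x\in I_a$, then
$$g(x')>h(x')\quad\text{for all }x'\in(I\setminus I_a)\cap(x-W_0). \tag{3.12}$$
Indeed, $h\le t_a+\rho^\gamma$ on $I$. If $x'$ lies in none of the cubes $I'_{a'}$, then $g(x')=3$. If $x'\in I'_a\setminus I_a$, then $g(x')\ge t_a+2\rho^\gamma$. If $x'\in I'_{a'}$ with $a'\ne a$, then $g(x')\ge t_{a'}-3\rho^\gamma>t_a+\rho^\gamma$ by (3.9).

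Now choose $a_1$ admissible for $h$, then $a_2$ admissible for $h_{a_1}$, and so on. Put $\bar x=\sum_k\rho^{k-1}a_k$. Iterating (3.11) gives $(g-h)(\bar x)=O(\rho^{k\gamma})$ and $\nabla(g-h)(\bar x)=O(\rho^{k(\gamma-1)})$ for every $k$, so both vanish. Any $x'\neq\bar x$ in $I\cap(\bar x-W_0)$ lies outside one of the nested cubes containing $\bar x$. Applying (3.11) and (3.12) at the first such cube gives $g(x')>h(x')$. This proves (3.8).

At each stage there are at least $N$ separated choices, with ratio $\rho$. By the mass distribution principle, the points $\bar x$ form a set of dimension at least $\log N/\log(1/\rho)$. ∎

## 4. Optimality conditions

For $\ell\in\mathcal A$ put $G_\ell(x)=G(x)-\ell(x)e$. This multifunction is γ-paraconvex with the same constant as $G$. Let $(P_\ell)$ be the problem $(P)$ with $G_\ell$ in place of $G$. In the next theorem, "every problem" refers to all data $Y,Z,Y^+,Z^+,e,F,G$ as in Section 2, and the conditions are required for every $\bar z\in G_\ell(\bar x)\cap(-Z^+)$.

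**Theorem 4.1** (Generic optimality conditions). *Let $n\ge1$ and $1<\gamma\le2$. The following are equivalent:*

(a) *$\gamma\ge2n/(n+1)$.*

(b) *For every problem and almost every $\ell$, condition* (KT) *holds at every weak local Pareto minimal point of $(P_\ell)$.*

(c) *For every problem and almost every $\ell$, condition* (S) *is necessary and sufficient for a feasible pair of $(P_\ell)$ to be sharp.*

*Under* (a), *the exceptional null set can be chosen independently of $Y$, $Y^+$ and $F$.*

*Proof.* Let $g$ be the lower semicontinuous hull of the extended-real function $x\mapsto\inf\pi(G(x))$. If $x$ is δ-degenerate for $(P_\ell)$, then Lemma 2.1(i) applied to $G_\ell$ gives
$$g(x)\le\ell(x),\qquad g(x')\ge\ell(x')-c_1\|x'-x\|^\gamma-\delta\|x'-x\|\quad\text{for all }x'. \tag{4.1}$$
The pairs $(x,\ell)$ which satisfy (4.1), $\|x\|\le R$ and $\|\ell\|\le R$ form a compact set $J^{\delta,R}$. The set $J^{0,R}$ satisfies (3.1) with constant $c_1$. Hence Lemma 3.1 gives, for $R\ge1$ and $0<r\le1$,
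$$\sum_Q|L(J^{0,R}_Q)|\le Cr^{\gamma+n(\gamma-2)}=Cr^{-d}. \tag{4.2}$$

Assume (a), that is, $d\le0$. Call $\ell$ *bad* if the conclusion of (b) or (c) fails for some objective. By Proposition 2.1, the problem $(P_\ell)$ then has a degenerate point $x$. If $d<0$, letting $r\to0$ in (4.2) shows that the bad $\ell$ form a null set.

Let $d=0$. Proposition 2.1 also gives an open cone $W$ and $\theta>0$ such that the open set
$$V_x=\{x'\in x+W:\|x'-x\|<\theta\}$$
contains no feasible point. Hence $g\ge\ell$ on $V_x$. After shrinking, we may take $(W,\theta)$ from a fixed countable family.

Fix $W$, $\theta$, $R$ and a closed cube $S$ of diameter less than $\theta$. The pairs $(x,\ell)\in J^{0,R}_S$ with $g\ge\ell$ on $V_x$ form a compact set. It satisfies (3.1) and (3.5). By Proposition 3.1 the corresponding functions $\ell$ form a null set. Countably many of these sets cover all bad $\ell$, and none of them depends on the objective. This proves (b) and (c).

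Assume now that $d>0$, and take $g$ and $\mathcal H$ from Proposition 3.2. Let
$$Y=\mathbb R^n,\quad F(x)=\{x\},\quad Z=\mathbb R,\quad Z^+=\mathbb R_+,\quad e=1,\quad G(x)=\{g(x)\}.$$
Let $Y^+$ be a simplicial cone with nonempty interior such that $Y^+\setminus\{0\}\subset\operatorname{Int}(W_0)$. For $h\in\mathcal H$ consider the constraint $g\le h$, and a point $\bar x$ satisfying (3.8).

No other feasible point of $I$ lies in $\bar x-W_0$. Hence $(\bar x,\bar x)$ is a sharp local Pareto minimal point. The derivative of the objective is the identity and that of the constraint is zero. So (KT) would force $y^*=0$, and (S) fails for $v\in-Y^+\setminus\{0\}$. Since $\mathcal H$ contains all small affine functions, (b) and (c) are false. ∎

**Remark 4.1.** The last problem has $n$ linear objectives and one constraint of class $C^{1,\gamma-1}$. The failure persists under all small $C^{1,\gamma-1}$ perturbations of the constraint. So for $d>0$, allowing small smooth perturbations in place of affine ones does not help.

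The number $d$ itself has a geometric meaning.

**Theorem 4.2.** *Let $G$ be γ-paraconvex with constant $c$, and let $D_\ell$ be the set of degenerate points of $(P_\ell)$.*

(i) *If $d<0$, then $D_\ell=\emptyset$ for almost every $\ell$. More precisely, let $R\ge1$ and $0<\delta\le1$. The set of $\ell\in RB$ for which $(P_\ell)$ has a δ-degenerate point in $RB$ has outer measure at most $C(n,\gamma,c,R)\,\delta^{-d/(\gamma-1)}$.*

(ii) *If $d\ge0$, then for almost every $\ell$ each bounded subset of $D_\ell$ has finite $d$-dimensional Hausdorff measure.*

(iii) *If $0<d'<d$, there is $G$ such that $D_\ell$ has Hausdorff dimension greater than $d'$ for all small $\ell$.*

*Proof.* (i) Put $r=\delta^{1/(\gamma-1)}$. Since $\delta t\le t^\gamma+r^\gamma$ for $t\ge0$, Lemma 3.1 applies to $J^{\delta,R}$ with constant $c_1+1$. It gives $|L(J^{\delta,R})|\le Cr^{-d}$.

(ii) Let $N_r(\ell)$ be the number of $r$-cubes $Q$ with $\ell\in L(J_Q^{0,R})$. For $\|\ell\|\le R$ these cubes cover $D_\ell\cap RB$. By (4.2) and Fatou's lemma, $\liminf_j2^{-jd}N_{2^{-j}}(\ell)<\infty$ for almost every $\ell$.

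(iii) This follows from Proposition 3.2. ∎

**Remark 4.2.** For $d=0$, part (ii) says that $D_\ell$ is locally finite for almost every $\ell$. We do not know whether it must be empty for almost every $\ell$. Theorem 4.1 does not depend on this question.

## 5. Critical values and feasible sets

Let $F$ be a γ-paraconvex multifunction from $X$ into $\mathbb R^m$, possibly with empty values. Call $y$ a *critical value* of $F$ if $DF(x,y)(X)\ne\mathbb R^m$ for some $x$ with $y\in F(x)$. Every value which passes the first order test $DF(x,y)(X)\cap-\operatorname{Int}(Y^+)=\emptyset$ is critical, whatever the cone $Y^+$.

**Theorem 5.1** (Sard theorem). *Let $\gamma>2n/(n+1)$. For almost every linear map $A:\mathbb R^n\to\mathbb R^m$, the critical values of $F-A$ form a set of Hausdorff dimension at most $m+d/\gamma<m$.*

*Proof.* Let $b$ be a critical value of $F-A$, attained at $x$. The range of the contingent derivative is a proper convex cone, so it lies in a half-space $\langle\xi,\cdot\rangle\ge0$. Distinguishing $2m$ similar cases, we may assume that $\xi_m=1\ge|\xi_i|$ for all $i$. Put $\pi_0(y)=y_m+\sum_{i<m}|y_i|$, so that $\pi_0\ge\langle\xi,\cdot\rangle$. By Lemma 2.1(i),
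$$\pi_0(y'-Ax'-b)\ge-\sqrt m\,c_1\|x'-x\|^\gamma\quad\text{for all }(x',y')\in\operatorname{gr}(F). \tag{5.1}$$

Let $\Sigma$ be the set of pairs $(A,b)$ of norm at most $R$ for which there is $x\in RB$ satisfying (5.1), with $(x,Ax+b)$ in the closure of $\operatorname{gr}(F)$. This set is compact. For $0<\varepsilon\le1$ put $\Sigma^\varepsilon=\Sigma+\{0\}\times\varepsilon B$.

Fix the first $m-1$ components of the affine map $x\mapsto Ax+b$, and let $\ell$ be the last one. Let $g$ be the lower semicontinuous hull of
$$x\mapsto\inf_{y\in F(x)}\Bigl[y_m+\sum_{i<m}|y_i-(Ax+b)_i|\Bigr].$$
If $(A,b)\in\Sigma^\varepsilon$, then for some $x\in RB$,
$$g(x)\le\ell(x)+\sqrt m\,\varepsilon,\qquad g\ge\ell-\sqrt m\,(c_1\|\cdot-x\|^\gamma+\varepsilon).$$
Lemma 3.1 with $r=\varepsilon^{1/\gamma}$, followed by Fubini's theorem, gives $|\Sigma^\varepsilon|\le C\varepsilon^{-d/\gamma}$.

By the Borel–Cantelli lemma, for almost every $A$ the $2^{-j}$-neighborhood of $\{b:(A,b)\in\Sigma\}$ has volume at most $j^22^{jd/\gamma}$ for all large $j$. This set therefore has dimension at most $m+d/\gamma$. Now let $R$ run through the integers. ∎

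**Remark 5.1.** For $2n/(n+1)<\gamma<2$ the bound cannot be lowered. Construct $g$ as in Proposition 3.2, with different pairs $(t_a,p_a)$. Take $H\asymp M^{n(2-\gamma)}$ heights in $[-1,1]$, mutually $10\rho^\gamma$ apart, and attach every combination of a height and a slope of the net to some point of $\Gamma$. This is possible for large $M$ because $n(2-\gamma)<\gamma$.

Let $\|p\|\le\eta$. For each height choose $a$ such that $p'=\rho^{1-\gamma}(p-p_a)\in\eta B$. By (3.10), on $I_a$ we have
$$g(a+\rho y)-\langle p,a+\rho y\rangle=t_a-\langle p,a\rangle+\rho^\gamma(g(y)-\langle p',y\rangle),$$
which is within $4\rho^\gamma$ of $t_a$. By iteration, the critical values of $g-\langle p,\cdot\rangle$ contain a Cantor set of dimension $\log H/\log\rho^{-\gamma}$. This number tends to $1+d/\gamma$ as $M\to\infty$. For $m>1$ take $F(x)=\mathbb R^{m-1}\times\{g(x)\}$.

We end with the topology of the feasible set. If $G$ has nonempty compact values, the feasible set of $(P_\ell)$ is $\{g\le\ell\}$, where $g(x)=\min\pi(G(x))$ is γ-paraconvex. Let $\beta(S)$ denote the sum of the Betti numbers of $S$ over a fixed field. The next proof compares $g$ with smooth approximations at all scales, an idea found in Yomdin [19] and in [8].

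**Theorem 5.2.** *The following are equivalent:*

(a) *$\gamma>2n/(n+1)$.*

(b) *For every γ-paraconvex $g:X\to\mathbb R$ with $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, the function $\ell\mapsto\beta(\{g\le\ell\})$ is bounded almost everywhere by a locally integrable function.*

*Proof.* Assume (a). By [13], $g$ is locally Lipschitz, and each Clarke subgradient $p$ at $x$ satisfies
$$g(x')\ge g(x)+\langle p,x'-x\rangle-c\|x'-x\|^\gamma\quad\text{for all }x'.$$
Over any closed ball, these subgradients define a compact set $J$ satisfying (3.1). By Lemma 3.1, for almost every $\ell$ the function $g-\ell$ has no Clarke critical point on its zero level.

Fix such an $\ell$ and put $S_t=\{g-\ell\le t\}$. Near the compact zero level there is a smooth vector field along which $g-\ell$ decreases at a positive rate. Its flow shows that the inclusions between the sets $S_t$ with $|t|$ small are homotopy equivalences. Thus $\beta(S_0)=\lim_{\varepsilon\to0}\nu(\varepsilon)$, where $\nu(\varepsilon)$ is the rank of $H_*(S_{-\varepsilon})\to H_*(S_\varepsilon)$.

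Restrict $\ell$ to a bounded set, and choose a closed ball $U$ whose interior contains all the sets $S_5$. Let $\varepsilon=2^{-j}$, $j\ge0$. Apply Lemma 3.2(i) over $U$ with $cs^\gamma=\varepsilon/2$, and mollify $\phi$. We obtain $h=\phi-\mu\|\cdot\|^2$ with $|h-g|\le\varepsilon$ on $U$, where $\phi$ is smooth, convex and $C\mu$-Lipschitz. The map $x\mapsto\nabla\phi(x)+2\mu x$ is injective, so
$$\int_U|\det\nabla^2h|\le\int_U\det(\nabla^2\phi+2\mu\,\mathrm{Id})\le C\mu^n. \tag{5.2}$$
Let $N_j(\ell)$ be the number of critical points of $h-\ell$ in $U$ at which $|h-\ell|\le3\varepsilon$. The area formula and (5.2) give
$$\int N_j\le C\varepsilon\mu^n\le C2^{jd/\gamma}.$$

For almost every $\ell$, the function $h-\ell$ is a Morse function with regular values $0$ and $\pm3\varepsilon$. The sets $T_t=\{x\in U:h(x)-\ell(x)\le t\}$ with $t\le3$ avoid $\partial U$, and
$$T_{-3\varepsilon}\subset S_{-2\varepsilon}\subset S_{-\varepsilon}\subset T_0\subset S_\varepsilon\subset S_{2\varepsilon}\subset T_{3\varepsilon}.$$
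Each critical point attaches one cell. Hence
$$\nu(\varepsilon)\le\beta(T_0)\le\operatorname{rank}\bigl(H_*(T_{-3\varepsilon})\to H_*(T_{3\varepsilon})\bigr)+N_j\le\nu(2\varepsilon)+N_j.$$
Therefore $\beta(S_0)\le\nu(1)+\sum_{j\ge1}N_j$. The series is integrable because $d<0$. The term $\nu(1)$ is at most the total number of critical points of $h-\ell$ in $U$ for $j=0$, which is locally integrable by (5.2). This proves (b).

Now let $d\ge0$, so that $\gamma<2$. For a large integer $M$ put
$$g(x)=\|x\|^2-\sum_{k\ge1}M^{-k\gamma}\sum_{i=1}^n\cos(2\pi M^kx_i).$$
This is the sum of a convex function and a bounded $C^{1,\gamma-1}$ function. For $a\in M^{-k}\mathbb Z^n\cap[0,1[^n$, let $\ell_{k,a}$ be the affine function tangent at $a$ to the sum of $\|x\|^2$ and the terms of index less than $k$. Uniformly for $y\in[-\frac12,\frac12]^n$,
$$M^{k\gamma}(g-\ell_{k,a})(a+M^{-k}y)=-\sum_i\cos2\pi y_i+O(M^{\gamma-2}+M^{-\gamma}).$$
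Take $M$ so large that the error is at most $1/4$.

Consider the functions $\ell$ for which $M^{k\gamma}(\ell-\ell_{k,a})(a+M^{-k}y)$ stays within $1/4$ of $1-n$ on this cube. They form a set of measure $c_0M^{-k(n-d)}$, with $c_0>0$ depending only on $n$, and all these sets lie in one bounded subset of $\mathcal A$. For such an $\ell$, the rescaled function $g-\ell$ is positive on the boundary of the cube and negative on a ball about $0$ whose radius depends only on $n$.

So $\{g\le\ell\}$ has a connected component of diameter comparable to $M^{-k}$ inside the corresponding cube about $a$. For large $M$, different pairs $(k,a)$ give different components. There are $M^{kn}$ points $a$ for each $k$. Any measurable majorant of the number of components therefore has integral at least $c_0\sum_kM^{kd}=\infty$ over a bounded set, and (b) fails. ∎
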